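\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\bS}{\bar S}
\title{Global Convergence of EM for the High-dimensional Gaussian Labeled-unlabeled Mixture Model via Positivity of Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Regularized maximum likelihood estimation (RMLE) in a Gaussian mixture is a basic method of semi-supervised learning, and statistical mechanics predicts that it is nearly Bayes-optimal in high dimension. However, when the sample size is proportional to the dimension $N$, the likelihood can fail to be concave in a positive fraction of all directions. It is then unclear whether the usual algorithms find its maximizer. In this paper, we prove that they do for the balanced two-class mixture, almost down to the detection threshold. Suppose that the number of labels is any positive multiple of $N$, and that there are at least $(\mathrm{SNR}^{-2}+80)N$ unlabeled samples. Then the EM algorithm and gradient descent, started from zero or at random, with or without regularization, converge to the unique global maximizer at a geometric rate independent of $N$. Detection without labels already requires $\mathrm{SNR}^{-2}N$ samples. For $\mathrm{SNR}\le1$, the same conclusion holds at every sample size once the regularization is at least $1+2/\mathrm{SNR}$. In both cases, the errors of the maximizer are exactly those predicted by state evolution. The proof excludes aging in the dynamical mean-field equations by using the positivity of their memory kernel.
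\end{abstract}
\noindent\textbf{Keywords:} EM algorithm, Dynamical mean-field theory, Semi-supervised learning

\section{Introduction}
A classical way to learn from both labeled and unlabeled data is to fit a mixture model, regarding the missing labels as hidden variables. The fit is usually computed by the expectation-maximization (EM) algorithm \cite{DLR} or by gradient descent (GD). These methods increase the likelihood, but in general they need not reach its global maximum.

Gu and Obuchi \cite{GO} studied this approach for the two-class Gaussian mixture model (GMM) when the numbers of labeled and unlabeled samples are proportional to the dimension $N$. Using approximate message passing (AMP) and its state evolution (SE), they predicted that $\ell_2$-regularized maximum likelihood estimation (RMLE) comes very close to the Bayes-optimal performance. They therefore proposed it as a tractable substitute for the Bayesian approach. They also located a phase with replica symmetry breaking (RSB), and observed numerically, at parameters outside that phase, that GD and AMP reach the same estimator.

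This proposal depends on two statements that AMP and SE do not supply. The SE fixed point must describe the \emph{global} maximizer, and ordinary algorithms must find that maximizer. Neither follows from concavity. At the parameters of interest, the Hessian at the origin has order $N$ eigenvalues of the wrong sign. In such landscapes, gradient dynamics often \emph{ages}: it drifts among marginally stable states, remembers its remote past, and misses the optimum \cite{CK}.

In this paper, we prove both statements in a region that contains every $\lambda\ge0$ once the unlabeled sample ratio exceeds the detection threshold by an absolute constant. Here $\lambda$ is the regularization coefficient. Our starting point is the equation obeyed, as $N\to\infty$, by the margin $u_t$ of an unlabeled sample after $t$ iterations:
\[
u_t=P_t+\sum_{s<t}R(t,s)\tanh u_s .
\]
The process $P_t$ is Gaussian and $R$ is a memory kernel. For EM, both $R$ and the covariance of $P$ are nonnegative. Memory of any length can then only steepen the dependence of $u_t$ on the noise and on the signal. This yields two inequalities that hold at long times whether or not the system ages. Together they rule out marginal stability.

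The paper is arranged as follows. Sec.~\ref{sec:related} discusses earlier work and summarizes the results. Sec.~\ref{sec:form} introduces the model, SE, and the dynamical equations. Sec.~\ref{sec:results} states and proves the theorems, and sec.~\ref{sec:concl} concludes. Four supporting lemmas are proved in the appendix.

\section{Related work and main results}\label{sec:related}
\subsection{Related work}
The statistical mechanics of maximum likelihood for the GMM goes back to \cite{BS}. The Bayes-optimal error is known with and without labels \cite{Tanaka,LM,Les}. Without labels, the cluster center can be detected precisely when the sample ratio exceeds $\mathrm{SNR}^{-2}$, where SNR is the signal-to-noise ratio.

For the symmetric two-component GMM, EM was analyzed from a good initialization at large SNR in \cite{BWY}, and globally at the population level in \cite{XHM,DTZ}. Wu and Zhou \cite{WZ} proved that randomly initialized EM converges to the maximum likelihood estimator when the sample size exceeds $N\,\mathrm{SNR}^{-2}$ by a polylogarithmic factor. The landscape analysis of \cite{MBM} needs order $N\log N$ samples. Semi-supervised EM is studied in \cite{SZ,WDGS}. These analyses rely on the population problem, whose distance from the sample problem does not vanish in the proportional limit.

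For nonconvex generalized linear models in that limit, \cite{VD} identifies the optimal value under conditions on the solution of a scalar variational problem, by matching a Gaussian comparison bound with AMP. Montanari and Saeed \cite{MS} characterize the local minima through the Kac--Rice formula when the sample ratio exceeds a sufficiently large constant.

Dynamical mean-field theory (DMFT) describes gradient methods over bounded times \cite{Mig,CCM,Ger}. Its long-time limit was identified in \cite{CCM} assuming exponential convergence. Chen and Shen \cite{CS} derived that property from the assumption that the trajectory enters and stays in a region with a benign landscape. Here, entry into such a region is the conclusion. The idea that gradient dynamics succeeds when marginal states become unstable toward the signal comes from physics \cite{SM,MBB}. We prove a version of it without determining which marginal states the dynamics would select. We also use Gaussian conditioning \cite{Bolt}, and Celentano's idea of applying a Gaussian comparison conditionally on the iterates of an algorithm \cite{Cel}.

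\subsection{Main results}
Theorem~\ref{thm:main} gives three explicit conditions, each of which implies that RMLE is unique, that EM and GD converge to it geometrically from an uninformative start, and that the error formulas of \cite{GO} are exact. The conditions cover the GD experiment of \cite{GO} with balanced classes. Proposition~\ref{prop:sharp} shows in what sense two of them are sharp. Theorem~\ref{thm:anneal} shows that, if the regularization is lowered in finitely many stages, convergence extends up to the de Almeida--Thouless (AT) boundary drawn in \cite{GO}, subject to one explicit inequality. To our knowledge, these are the first global convergence guarantees for EM that reach the detection threshold up to an additive constant in the sample ratio.

\section{Formulation}\label{sec:form}
\subsection{Problem setting}
Each sample is $x=yw_0/\sqrt N+\xi$, where $y$ is uniform on $\{\pm1\}$ and $\xi\sim\mathcal N(0,I_N)$. We observe $M_l=\alpha_lN$ samples with their labels and $M_u=\alpha_uN$ samples without them. Throughout, $\alpha_l,\alpha_u>0$ and $\lambda\ge0$ are fixed, and $\alpha$ abbreviates $\alpha_u$. On both $\mathbb R^N$ and $\mathbb R^{M_u}$ we use the normalized products
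\[
\ip ab=a\cdot b/N,\qquad \|a\|^2=\ip aa .
\]
The SNR is $S=\|w_0\|^2>0$, and we put
\[
\bS=\min(S,1),\qquad c=\lambda+\alpha_l+\alpha_u .
\]
A general noise variance $\sigma^2$ is removed by rescaling; in the notation of \cite{GO}, $S=1/(\lambda_0\sigma^2)$ and our $\lambda$ is $\lambda\sigma^2$. If $M_l/N$, $M_u/N$ and $\|w_0\|^2$ merely converge, as under a Gaussian prior on $w_0$, only $o(1)$ terms change below. ``With high probability'' (w.h.p.) refers to $N\to\infty$.

Up to a constant, the regularized log-likelihood divided by $N$ is
\begin{equation}\label{eq:L}
L(w)=\ip hw+\ip{\one}{\log\cosh Xw}-\frac c2\|w\|^2 .
\end{equation}
Here $h=\sum_\mu y_\mu x_\mu/\sqrt N$ is a sum over the labeled samples, and the rows of $X$ are the unlabeled samples divided by $\sqrt N$. RMLE is the global maximizer of $L$. We study the iteration
\begin{equation}\label{eq:EM}
w^{(t+1)}=(1-\eta c)w^{(t)}+\eta\big(h+X^\top\tanh Xw^{(t)}\big),\qquad 0<\eta\le1/c .
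\end{equation}
This is GD on $-NL$ with learning rate $\eta$, and it is EM when $\eta=1/c$. The start $w^{(0)}$ is independent of the noise and labels, and satisfies
\[
\ip{w^{(0)}}{w_0}\to Sk_0\ge0,\qquad \|w^{(0)}\|^2\to Sk_0^2+v_0
\]
in probability. The zero vector and isotropic random vectors are allowed.

Changing the sign of a row of $X$ affects neither eq.~\eqref{eq:L} nor eq.~\eqref{eq:EM}. We may therefore take
\[
X=\one w_0^\top/N+\Xi/\sqrt N,\qquad h=\alpha_lw_0+\sqrt{\alpha_l}\,\zeta,
\]
where $\Xi$ and $\zeta$ have independent standard Gaussian entries. The letter $K$ denotes constants independent of $N$ and $t$. W.h.p.\ $\|X\|_{\rm op}+\|h\|\le K$, so $L(w)\le K\|w\|-c\|w\|^2/2$. Convexity of $\log\cosh$ gives the first inequality below, and the other two follow from it:
\begin{equation}\label{eq:ascent}
L(w^{(t+1)})-L(w^{(t)})\ge\frac c2\|w^{(t+1)}-w^{(t)}\|^2,\quad
\sup_t\|w^{(t)}\|\le K,\quad \sum_t\|w^{(t+1)}-w^{(t)}\|^2\le K .
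\end{equation}

\subsection{State evolution}
For $0\le\chi<1$, let $F_\chi(p)$ be the unique solution of $F=\tanh(p+\chi F)$, and set
\[
f=\chi F_\chi,\qquad D=1-F_\chi^2,\qquad \tau=f'=\frac{\chi D}{1-\chi D}.
\]
The function $f$ is odd, while $\tau$ is even and decreasing in $|p|$. A \emph{fixed point} is a triple $(\chi,k,v)\in(0,1)\times(0,\infty)^2$ such that
\begin{equation}\label{eq:SE}
c\chi=1+\alpha\E\tau(P),\qquad k=\chi\alpha_l+\alpha\E f(P),\qquad v=\chi^2\alpha_l+\alpha\E f(P)^2,
\end{equation}
where $P\sim\mathcal N(m,q)$, $m=Sk$ and $q=Sk^2+v$. It is \emph{stable} if $\alpha\E\tau(P)^2<1$. These are the SE equations and the AT condition of \cite{GO} for balanced classes.

\subsection{Dynamical mean-field equations}
Let $G\sim\mathcal N(\sqrt S,1)$, and let $(Z_t)$ be an independent centered Gaussian process with covariance $V$. Define recursively
\begin{subequations}\label{eq:dmft}
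\begin{align}
u_t&=P_t+\sum_{0\le s<t}R(t,s)F_s,\qquad P_t=\sqrt S\,k_tG+Z_t,\qquad F_t=\tanh u_t,\label{eq:u}\\
R(t+1,s)&=(1-\eta c)R(t,s)+\eta\sum_{\ell=s+1}^t\Gamma(t,\ell)R(\ell,s),\qquad
\Gamma(t,s)=\alpha\E\frac{\partial F_t}{\partial P_s},\label{eq:R}\\
k_t&=\iota_tk_0+\sum_{0\le s<t}R(t,s)(\alpha_l+\alpha\E F_s),\label{eq:k}\\
V(t,t')&=\iota_t\iota_{t'}v_0+\sum_{0\le s<t}\ \sum_{0\le s'<t'}R(t,s)R(t',s')(\alpha_l+\alpha\E F_sF_{s'}).\label{eq:V}
\end{align}
\end{subequations}
Here $R(s+1,s)=\eta$ for $s\ge-1$, and $\iota_t=R(t,-1)/\eta$. We write $v_t=V(t,t)$ and $D_t=1-F_t^2$. The next lemma is the finite-time DMFT limit for this model. A short derivation, in a form needed later, is given in app.~\ref{app:dmft}.

\begin{lemma}\label{lem:dmft}
For fixed $T$, the empirical law of the rows of $(Xw^{(t)})_{t\le T}$ converges in probability, in the Wasserstein-2 distance, to the law of $(u_t)_{t\le T}$. Moreover, in probability,
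\[
\ip{w^{(t)}}{w_0}\to Sk_t,\quad \ip{w^{(t)}}{w^{(t')}}\to Sk_tk_{t'}+V(t,t'),\quad
\ip h{w^{(t)}}\to\alpha_l\Big(Sk_t+\sum_{0\le s<t}R(t,s)\Big).
\]
\end{lemma}

\subsection{Uniqueness of the fixed point}
The analysis in \cite{GO} uses a numerically observed correspondence between $\lambda$ and $\chi$. We show that $\lambda$ determines the fixed point whenever
\begin{equation}\label{eq:star}
c\ge2+2\min(\sqrt\alpha,1/\bS).
\end{equation}
For example, this holds for every $\lambda\ge0$ if $\alpha_u\ge8$.

Let $I$ be the convex conjugate of $\log\cosh$, so that $I''\ge1$ on $(-1,1)$. Put
\[
M_\chi(p)=\max_{|F|\le1}\{pF-I(F)+\chi F^2/2\}.
\]
The maximum is attained at $F_\chi(p)$. For $v=q-m^2/S\ge0$ and $P\sim\mathcal N(m,q)$, define
\[
\Psi(m,q,\chi)=\alpha\E M_\chi(P)+\alpha_lm+\frac{\alpha_l\chi}2+\frac v{2\chi}-\frac{cq}2,\qquad
\Phi(m,q)=\inf_{0<\chi\le1/2}\Psi(m,q,\chi).
\]

\begin{lemma}\label{lem:unique}
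Assume eq.~\eqref{eq:star}. There is exactly one fixed point $(\chi_*,k_*,v_*)$, and $\chi_*<1/2$. The function $\Phi$ is upper semicontinuous, tends to $-\infty$ as $q\to\infty$, and has the unique maximizer $(m_*,q_*)$. Its maximum is $\Phi_*=\Psi(m_*,q_*,\chi_*)$. Furthermore, at the fixed point the quadratic form
\begin{equation}\label{eq:Q}
\mathcal Q(a,\beta,d)=\alpha\E\big[\tau\,(a+\beta(P-m)+df)^2\big]-\beta^2q\,\alpha\E\tau-\frac{a^2}S-2d(\beta q-ka)+d^2v
\end{equation}
satisfies $\min_d\mathcal Q(a,\beta,d)<0$ for all $(a,\beta)\ne0$.
\end{lemma}
The proof is in app.~\ref{app:unique}.

\section{Theoretical results}\label{sec:results}
\subsection{Global convergence of EM and GD}
\begin{theorem}\label{thm:main}
Suppose that at least one of the following holds:
\[
{\rm(A)}\ \ \alpha_u\ge S^{-2}+80;\qquad
{\rm(B)}\ \ \lambda\ge1+2/\bS;\qquad
{\rm(C)}\ \ 3\sqrt c\ge3+\sqrt{\alpha_u}+2/\bS .
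\]
Then:
\begin{enumerate}
\item[(i)] Eq.~\eqref{eq:SE} has exactly one fixed point, and it is stable.
\item[(ii)] There are $K<\infty$ and $\theta<1$, independent of $N$, such that w.h.p.\ $L$ has a unique global maximizer $\hat w$ and
\[
\|w^{(t)}-\hat w\|\le K\theta^t\quad\text{for all }t\ge0 .
\]
\item[(iii)] In probability, $\ip{\hat w}{w_0}\to m_*$ and $\|\hat w\|^2\to q_*$. Hence the mean squared error tends to $S(k_*-1)^2+v_*$, and the classification error tends to $\mathbb P\big(\mathcal N(0,1)>m_*/\sqrt{q_*}\big)$.
\end{enumerate}
\end{theorem}

Condition (C) holds for every $\lambda\ge0$ when $\sqrt{\alpha_u}\ge1/\bS+3/2$. At the parameters $S=1$ and $(\alpha_l,\alpha_u)=(0.5,2.5)$ used in \cite{GO}, it holds for $\lambda\ge1.82$. This includes their GD experiment with $\lambda=2$ and $\eta=0.1$, and the value $1/\lambda\approx0.42$ that they found optimal for classification.

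The theorem is not confined to nearly concave problems. By the Marchenko--Pastur law, the Hessian at the origin has a positive fraction of positive eigenvalues whenever $c<(1+\sqrt{\alpha_u})^2$. This is so in both examples above, and for $\lambda=0$ with any $\alpha_l\le1$.

We record two elementary relations between the conditions. First, each of them implies eq.~\eqref{eq:star}. Under (A) we have $c\ge\alpha\ge2+2\sqrt\alpha$, and under (B) we have $c\ge3+\alpha\ge2+2\sqrt\alpha$. Under (C), put $y=(\sqrt\alpha+2/\bS)/3$; then $c\ge(1+y)^2\ge4y\ge2+2\min(\sqrt\alpha,1/\bS)$.

Second, (B) implies either (C) or $c>(1+\sqrt\alpha)^2$. The latter is immediate if $\sqrt\alpha\le1/\bS$. If $\sqrt\alpha=1/\bS+\delta$ with $\delta>0$, then
\[
c\ge(1+1/\bS)^2+2\delta/\bS+\delta^2\ge(1+1/\bS+\delta/3)^2,
\]
which is (C). The next four subsections prove the theorem.

\subsection{Positivity and limit states}
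Differentiating eq.~\eqref{eq:u} gives
\begin{equation}\label{eq:chain}
\frac{\partial F_t}{\partial P_s}=\sum_{n\ge0}\ \sum_{t=s_0>\dots>s_n=s}D_{s_0}\cdots D_{s_n}\prod_{i<n}R(s_i,s_{i+1}).
\end{equation}
Since $\eta c\le1$, induction shows that $R,\Gamma\ge0$. Thus $F_t$ is an odd, coordinatewise nondecreasing function of $(P_0,\dots,P_t)$. We claim also that
\begin{equation}\label{eq:pos}
k_t\ge0,\qquad V(t,s)\ge0,\qquad \E F_t\ge0,\qquad \E F_tF_s\ge0 .
\end{equation}
Suppose the first two hold up to time $t$. Then $(P_0,\dots,P_t)$ has nonnegative means and covariances. Oddness and monotonicity give the third inequality. By Pitt's theorem \cite{Pitt}, nondecreasing functions of a Gaussian vector with nonnegative covariances are nonnegatively correlated, which gives the fourth. Eqs.~\eqref{eq:k} and \eqref{eq:V} then give the first two at time $t+1$.

By eq.~\eqref{eq:ascent} and Lemma~\ref{lem:dmft}, the quantities $k_t$, $v_t$ and $\E u_t^2$ are bounded, and
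\begin{equation}\label{eq:slow}
k_{t+1}-k_t\to0,\qquad \E(u_{t+1}-u_t)^2\to0 .
\end{equation}
A \emph{limit state} consists of limits $k$, $v$ and $(G,u)$ of $k_t$, $v_t$ and $(G,u_t)$ along a sequence $t\to\infty$, the last limit being in law. Every sequence has a subsequence of this kind. In a limit state, write $F=\tanh u$, $D=1-F^2$, and
\[
\tau_b=\sum_{n\ge1}(bD)^n,\qquad H(b)=b+\eta\,(1+\alpha\E\tau_b-cb).
\]
The power series $H$ has nonnegative coefficients. So does the formal solution $r(z)=\sum_{j\ge1}r_jz^j$ of
\begin{equation}\label{eq:frozen}
r(z)=zH(r(z)).
\end{equation}

By eq.~\eqref{eq:slow}, $D_{t-i}-D_t\to0$ in $L^2$ for each fixed $i$. If all the $D_s$ are equal, eqs.~\eqref{eq:R} and \eqref{eq:chain} are exactly the coefficient form of eq.~\eqref{eq:frozen}. Induction on the lag $j$ therefore gives, along the sequence and for fixed $i,j$,
\begin{equation}\label{eq:lag}
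R(t-i,t-i-j)\to r_j,\qquad
\frac{\partial F_t}{\partial P_{t-j}}-[z^j]\frac{D_t}{1-D_tr(z)}\to0\ \text{ in }L^2,
\end{equation}
where $[z^j]$ extracts a coefficient.

Define $\chi=r(1)$. This counts only the memory at bounded lags, and we assume nothing about the rest. By eq.~\eqref{eq:pos}, the rest can be dropped from eqs.~\eqref{eq:k} and \eqref{eq:V}. Keeping finitely many lags and then letting their number grow, we obtain
\begin{equation}\label{eq:kv}
k\ge\chi(\alpha_l+\alpha\E F),\qquad v\ge\chi^2(\alpha_l+\alpha\E F^2).
\end{equation}
In particular, $\eta\le\chi<\infty$ and $k,v>0$. As $r$ maps $(0,1]$ onto $(0,\chi]$, eq.~\eqref{eq:frozen} gives
\begin{equation}\label{eq:dyson}
cb\le1+\alpha\E\tau_b\quad(0<b\le\chi),\qquad\text{with equality at }b=\chi .
\end{equation}
We put $x=\alpha\E\tau_\chi=c\chi-1$.

\subsection{Absence of marginal states}
\subsubsection{The noise direction}
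The first inequality says that memory cannot concentrate the margins near the decision boundary. Below, $g$ is a standard Gaussian variable.

\begin{lemma}\label{lem:noise}
Assume eq.~\eqref{eq:star}. Every limit state satisfies
\[
\chi<1,\qquad \alpha\E[\tau_\chi\mid G]\le\sqrt\alpha\ \text{ a.s.},\qquad \E D^2\le\E\operatorname{sech}^4(\sqrt v\,g).
\]
\end{lemma}
\begin{proof}
Fix $0\le b<\min(\chi,1)$. Choose $n$ and $\vartheta\in[0,1]$ with $\vartheta\sum_{j\le n}r_j=b$, and let
\[
p_t=u_t-\vartheta\sum_{j\le n}R(t,t-j)F_{t-j}.
\]
Then $p_t$ equals $P_t$ plus a nonnegative combination of the $F_s$. Write $Z_s=V(s,t)Z_t/v_t+Z_s'$, with $Z'$ independent of $Z_t$. Since $V\ge0$, for fixed $(G,Z')$ the map $Z_t\mapsto p_t$ has slope at least one. The event $|p_t|\le y$ thus confines $Z_t$ to an interval of length at most $2y$. Among such intervals the centered one has the largest probability, so
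\[
\mathbb P(|p_t|\le y\mid G)\le\mathbb P(|\sqrt{v_t}\,g|\le y).
\]
By eqs.~\eqref{eq:slow} and \eqref{eq:lag}, $(G,p_t)$ converges in law to $(G,p)$ with $p=u-b\tanh u$. Note that $F=F_b(p)$. Testing against bounded continuous nonnegative functions of $G$, we obtain
\begin{equation}\label{eq:anti}
\E[\psi(D)\mid G]\le\E\psi\big(1-F_b(\sqrt v\,g)^2\big)
\end{equation}
for every continuous nondecreasing $\psi$ on $[0,1]$. The choice $b=0$, $\psi(D)=D^2$ gives the last claim.

Let $f_b=bF_b$. We use eq.~\eqref{eq:kv}, then eq.~\eqref{eq:anti} with $\psi(D)=D$, and then the Cauchy--Schwarz inequality and Gaussian integration by parts:
\[
v\ge\alpha b^2\E F^2\ge\alpha\E f_b(\sqrt v\,g)^2\ge\alpha v\big(\E f_b'(\sqrt v\,g)\big)^2 .
\]
Eq.~\eqref{eq:anti} with $\psi(D)=bD/(1-bD)$ now gives $\alpha\E[\tau_b\mid G]\le\sqrt\alpha$. By eq.~\eqref{eq:dyson}, $c\min(\chi,1)\le1+\sqrt\alpha$. But $c>1+\sqrt\alpha$: use $c\ge\alpha$ if $\sqrt\alpha\ge2$, and eq.~\eqref{eq:star} otherwise. Hence $\chi<1$, and we may let $b\uparrow\chi$.
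\end{proof}

\subsubsection{The signal direction}
The second inequality expresses that the overlap with $w_0$ has stopped growing.

\begin{lemma}\label{lem:signal}
Assume eq.~\eqref{eq:star}. Every limit state satisfies $3x<\sqrt\alpha+2/\bS$.
\end{lemma}
\begin{proof}
Let $\gamma$ be the standard Gaussian density, let $a=\sqrt S$, and define
\[
\omega_a(y)=\frac{a\int_{y-a}^{y+a}\gamma}{\gamma(y-a)+\gamma(y+a)}
=a^2\int_0^1\frac{\cosh(\vartheta ay)}{\cosh(ay)}\,e^{(1-\vartheta^2)a^2/2}\,d\vartheta .
\]
This function is even and bounded, and $\E\omega_a(a+g)=a^2$. The function $\bar F(y)=\E[F_t\mid G=y]$ is odd. Therefore
\[
\E F_t=\tfrac12\E\big[\bar F(g+a)-\bar F(g-a)\big]
=\frac1a\E\big[\omega_a(G)\bar F'(G)\big]
=\E\Big[\omega_a(G)\sum_{s\le t}k_s\frac{\partial F_t}{\partial P_s}\Big].
\]
Every term of the sum is nonnegative. Keeping bounded lags and using eq.~\eqref{eq:lag}, we get $\chi\E F\ge k\E[\omega_a(G)\tau_\chi]$. Inserting this in eq.~\eqref{eq:kv} and dividing by $k$ yields
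\begin{equation}\label{eq:sig}
\alpha\E[\omega_a(G)\tau_\chi]<1 .
\end{equation}

We next find a function $\tilde\omega\le\omega_a$ with $0\le\tilde\omega\le3\bS/2$ and $\E\tilde\omega(G)=\bS$. If $a\le1$, take $\tilde\omega=\omega_a$; the upper bound holds because
\[
\int_0^1e^{(1-\vartheta^2)/2}d\vartheta\le1+\tfrac23(\sqrt e-1)<\tfrac32 .
\]
If $a>1$, take $\tilde\omega(a+y)=\omega_1(1+y)$. It suffices to check that $\omega_a(a+y)$ increases with $a$. For $y'>y$, the derivative of $\int_y^{y'}\gamma\big/(\gamma(y)+\gamma(y'))$ in $y'$ has the sign of $\gamma(y)+\gamma(y')+y'\int_y^{y'}\gamma$. This is positive, since $|y'|\int_{-\infty}^{y'}\gamma\le\gamma(y')$ for $y'<0$. Setting $y'=y+2a$ proves the monotonicity.

By Lemma~\ref{lem:noise}, the variable $Y=\sqrt\alpha-\alpha\E[\tau_\chi\mid G]$ is nonnegative, with mean $\sqrt\alpha-x$. Hence eq.~\eqref{eq:sig} gives
\[
1>\bS\sqrt\alpha-\E[\tilde\omega(G)Y]\ge\bS\sqrt\alpha-\tfrac32\bS(\sqrt\alpha-x)=\tfrac12\bS(3x-\sqrt\alpha).\qedhere
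\]
\end{proof}

\subsubsection{Combining the two directions}
\begin{lemma}\label{lem:stable}
Under any of {\rm(A), (B), (C)}, every limit state satisfies $\alpha\E\tau_\chi^2<1$. Consequently $H(b)<b$ for some $b\in(\chi,1)$.
\end{lemma}
\begin{proof}
The function $(1+\alpha\E\tau_b)/b$ equals $c$ at $b=\chi$ and has derivative $(\alpha\E\tau_b^2-1)/b^2$. So the second claim follows from the first.

Suppose that $\alpha\E\tau_\chi^2\ge1$. Put $\bar\tau=\chi/(1-\chi)$, so that $\tau_\chi\le\bar\tau D\le\bar\tau$. Then $x\bar\tau\ge1$, and $c=(1+x)(1+1/\bar\tau)\le(1+x)^2$. With Lemmas~\ref{lem:noise} and \ref{lem:signal},
\begin{equation}\label{eq:window}
\sqrt c-1\le x\le\sqrt\alpha,\qquad 3x<\sqrt\alpha+2/\bS .
\end{equation}
This contradicts (C). It also contradicts $c>(1+\sqrt\alpha)^2$, and therefore (B).

It remains to treat (A) when (C) fails. Then $\sqrt\alpha<1/\bS+3/2$. Hence $\bS=S$ and $80\le\alpha-S^{-2}<3\sqrt\alpha$, so $\epsilon=\alpha^{-1/2}<3/80$. From $c\ge\alpha$ and eq.~\eqref{eq:window},
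\[
\chi\le\epsilon+\epsilon^2\le1.0375\,\epsilon<0.039,\qquad
\E D\ge\frac x{\alpha\bar\tau}\ge\frac{x(1-\chi)}{1+x}\ge(1-\epsilon)(1-\epsilon-\epsilon^2)\ge1-2\epsilon .
\]
Thus $\mu=\E F^2\le2\epsilon$. Since $\alpha\bar\tau^2\ge1$, eq.~\eqref{eq:kv} gives $v\ge v':=(1-\chi)^2\mu$. We apply the last claim of Lemma~\ref{lem:noise}, together with $\operatorname{sech}^4y\le(1+y^2)^{-2}\le1-2y^2+3y^4$:
\[
1-2\mu+\E F^4\le\E\operatorname{sech}^4(\sqrt{v'}g)\le1-2v'+9v'^2 .
\]
It follows that $\Var D=\E F^4-\mu^2\le4\chi\mu+8\mu^2\le40.3\,\epsilon^2$. The map $D\mapsto\tau_\chi$ has Lipschitz constant $\chi/(1-\chi)^2\le1.124\,\epsilon$. Using $\alpha\E\tau_\chi^2\ge1$ again, we find
\[
\alpha-x^2\le\alpha^2\Var\tau_\chi\le51 .
\]
Finally, eq.~\eqref{eq:window} gives $\sqrt\alpha-1/S<\frac32(\sqrt\alpha-x)$ and $\sqrt\alpha+x\ge(2-\epsilon)\sqrt\alpha$. Therefore
\[
\alpha-S^{-2}<3\sqrt\alpha\,(\sqrt\alpha-x)\le\frac{3\cdot51}{2-\epsilon}<80,
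\]
which contradicts (A).
\end{proof}

\subsection{Loss of memory}
So far, we have discarded the memory at long lags. We now show that it vanishes. Let $H_t$ be the series $H$ formed with $D_t$ in place of $D$. The following bound is proved in app.~\ref{app:memory}.

\begin{lemma}\label{lem:product}
There are finite numbers $\rho_t\ge0$ such that $R(t,s)\le\eta\prod_{s<\ell<t}\rho_\ell$ for all $t>s\ge-1$. Moreover, $\rho_t\le1/z$ whenever $z,b>0$ satisfy $zH_t(b)\le b$.
\end{lemma}

We say that the dynamics \emph{relaxes} if $R(t,s)\le K\theta^{t-s}$ for some $\theta<1$, and every limit state has $(\chi,k,v)=(\chi_*,k_*,v_*)$ and $u\overset{d}{=}P+f(P)$, with $P$ and $f$ taken at the fixed point.

\begin{lemma}\label{lem:relax}
Assume eq.~\eqref{eq:star}. If every limit state admits $b\in(0,1)$ with $H(b)<b$, then the dynamics relaxes, and $\lim_{t\to\infty}\lim_{N\to\infty}L(w^{(t)})=\Phi_*$.
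\end{lemma}
\begin{proof}
Choose a sequence along which $\rho_t$ tends to its upper limit and which defines a limit state. For that state, $zH(b)<b$ for some $z>1$ and $b<1$. Since $H_t(b)\to H(b)$, Lemma~\ref{lem:product} gives $\limsup\rho_t\le1/z<1$. Hence $R$ decays exponentially.

In any limit state, induction on the partial sums in eq.~\eqref{eq:frozen} gives $\chi\le b<1$. By the exponential decay, both inequalities in eq.~\eqref{eq:kv} are equalities, and $u_t-\chi\tanh u_t-P_t\to0$ in $L^2$. Together with eq.~\eqref{eq:dyson}, these are the equations \eqref{eq:SE}. Lemma~\ref{lem:unique} identifies their solution.

By Lemma~\ref{lem:dmft}, the limiting value of $L$ is $\alpha\E\log\cosh u+\alpha_l(m+\chi)-cq/2$. This equals $\Phi_*$ by the equation for $v$ and the identity $M_\chi(P)=\log\cosh u-\chi F^2/2$.
\end{proof}

\subsection{From the fixed point to the global maximizer}
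The remaining step concerns finite $N$. It is proved in app.~\ref{app:comparison}.

\begin{lemma}\label{lem:global}
Assume eq.~\eqref{eq:star}.
\begin{enumerate}
\item[(a)] For every Lipschitz $\psi$ and $\varepsilon>0$ there is $\delta>0$ such that w.h.p.\ every $w$ with $L(w)\ge\Phi_*-\delta$ satisfies $|\ip\one{\psi(\tanh Xw)}-\alpha\E\psi(F_{\chi_*}(P))|\le\varepsilon$, where $P\sim\mathcal N(m_*,q_*)$.
\end{enumerate}
Assume in addition that the fixed point is stable and that the dynamics relaxes.
\begin{enumerate}
\item[(b)] For every $\varepsilon>0$ there is $\delta>0$ such that, for each large $T$, w.h.p.\ every $w$ with $L(w)\ge\Phi_*-\delta$ satisfies $\|w-w^{(T)}\|\le\varepsilon$.
\item[(c)] There are $\varepsilon_0,\kappa>0$ such that, for each large $T$, w.h.p.\ $X^\top\operatorname{diag}(D')X\preceq(c-\kappa)I_N$ for all $D'\in(0,1]^{M_u}$ with $\|D'-\operatorname{sech}^2Xw^{(T)}\|\le\varepsilon_0$.
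\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemmas~\ref{lem:unique}, \ref{lem:stable} and \ref{lem:relax} give (i) and show that the dynamics relaxes.

Let $\mathcal B$ be the ball of radius $\varepsilon$ around $w^{(T)}$. Take $\varepsilon$ so small that Lemma~\ref{lem:global}(c) applies to $D'=\operatorname{sech}^2Xw$ for all $w\in\mathcal B$. Take $\delta$ from part (b), and then $T$ so large that w.h.p.\ $L(w^{(T)})\ge\Phi_*-\delta$. By eq.~\eqref{eq:ascent} and part (b), all later iterates and all global maximizers lie in $\mathcal B$.

On $\mathcal B$, the function $L$ is strictly concave, so the maximizer $\hat w$ is unique. The map in eq.~\eqref{eq:EM} fixes $\hat w$, and its Jacobian on $\mathcal B$ is symmetric with spectrum in $[0,1-\eta\kappa]$. This proves (ii). Letting $\varepsilon\to0$ and $T\to\infty$ proves (iii).
\end{proof}

\subsection{Annealing up to the AT line}
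The conditions of Theorem~\ref{thm:main} leave part of the stable region uncovered. It can be reached by lowering $\lambda$ in stages, in the spirit of deterministic annealing \cite{RGF}.

\begin{theorem}\label{thm:anneal}
Assume eq.~\eqref{eq:star}, and suppose that the fixed point is stable for every $\lambda'\ge\lambda$. There is a nonincreasing sequence $\lambda_t$, independent of $N$ and eventually equal to $\lambda$, such that EM with regularization $\lambda_t$ at step $t$ satisfies conclusions {\rm(ii)} and {\rm(iii)} of Theorem~\ref{thm:main}.
\end{theorem}
\begin{proof}
The preceding proofs are unchanged if $(c,\eta)$ takes other values $(c_t,1/c_t)$ during finitely many initial steps. One uses these values in eq.~\eqref{eq:R}, with $R(t+1,t)=1/c_t$. Call $\lambda'$ \emph{reachable} if the dynamics relaxes under some nonincreasing schedule that ends at $\lambda'$. It suffices to show that $\lambda$ is reachable. By (B), the value $\bar\lambda=\max(\lambda,1+2/\bS)$ is reachable.

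Fix $\lambda'\in[\lambda,\bar\lambda]$, with corresponding $c'$. By stability, there are $b<1$ and $\varepsilon>0$ such that $1+\alpha\E\tau_b\le c'b-2\varepsilon$ at its fixed point. By Lemma~\ref{lem:global}(a), there is $\delta>0$ such that w.h.p.
\begin{equation}\label{eq:stay}
L_{\lambda'}(w)\ge\Phi_*(\lambda')-\delta\quad\Longrightarrow\quad1+\ip\one{\tau_b}\le c'b-\varepsilon,
\end{equation}
where $\tau_b$ is evaluated at $D=\operatorname{sech}^2Xw$.

Let $\lambda^+\ge\lambda^-\ge\lambda$ both be close to $\lambda'$, and suppose that $\lambda^+$ is reachable. Run EM at $\lambda^+$ until the limiting objective is positive and within $\delta/4$ of $\Phi_*(\lambda^+)$, and then switch to $\lambda^-$. Both $\Phi_*$ and, on the relevant bounded set, $L$ are Lipschitz in the regularization. By eq.~\eqref{eq:ascent}, all later iterates therefore satisfy the hypothesis of eq.~\eqref{eq:stay}, provided $\lambda^\pm$ lie in a small neighborhood of $\lambda'$ that depends only on $\lambda'$. After shrinking this neighborhood, every limit state at $\lambda^-$ has $H(b)<b$. By Lemma~\ref{lem:relax}, $\lambda^-$ is reachable. Finitely many such neighborhoods cover $[\lambda,\bar\lambda]$.
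\end{proof}

\subsection{Sharpness of the thresholds}
\begin{proposition}\label{prop:sharp}
Fix $S$, $\alpha_u$ and $\lambda<1+2\sqrt{\alpha_u}$. If stable fixed points exist along a sequence $\alpha_l\to0$, then $\alpha_uS^2>1$ and $\liminf k>0$.
\end{proposition}
\begin{proof}
By eq.~\eqref{eq:SE}, $\chi\in[1/c,1)$ and $k,v$ are bounded. Pass to any convergent subsequence. The function $F_\chi$ extends continuously to $\chi=1$, where it is still absolutely continuous in $p$.

Jensen's inequality gives
\[
c\ge\frac1\chi+\frac{\alpha\E D}{1-\chi\E D}\ge(1+\sqrt\alpha)^2\,\E D .
\]
If $q\to0$, then $\E D\to1$, contrary to the assumption on $\lambda$. So the limit has $q>0$, $k=\alpha\E f$, $v=\alpha\E f^2$ and, by Fatou's lemma, $\alpha\E\tau^2\le1$.

If $k=0$, the Gaussian Poincar\'e inequality, which is strict because $f$ is not affine, gives $q=\alpha\Var f<q\alpha\E\tau^2\le q$. Hence $k>0$. Put $\sigma=\tanh(mP/q)$. For odd $\psi$ we have $\E\psi(P)=\E[\sigma\psi(P)]$, and so $\E\sigma^2\le(m/q)\E[\sigma P]=m^2/q$. Thus
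\[
k^2=\alpha^2(\E\sigma f)^2\le\alpha v\,m^2/q<\alpha S^2k^2.\qedhere
\]
\end{proof}

Taking $\alpha_u=S^{-2}$, we see that conclusion (i) of Theorem~\ref{thm:main} fails for small $\alpha_l$ whenever $\lambda<1+2/S$. In this sense, the constant in (B) is optimal for $S\le1$, and the constant 80 in (A) cannot be replaced by zero. The proposition also shows that, under (A) with $\lambda=0$, the overlap reached by EM stays bounded away from zero as $\alpha_l\to0$.

\section{Conclusion}\label{sec:concl}
We proved that EM and GD compute RMLE for the balanced labeled-unlabeled GMM in a number of iterations independent of the dimension, and that SE gives its exact errors. Without regularization, this holds once the unlabeled sample ratio exceeds the detection threshold by an absolute constant. The proof does not solve the aging equations. It uses only the sign of the memory, which is enough to exclude every marginal limit state.

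Several questions remain. We have not shown that EM without annealing converges in the whole stable region, and we make no claim about local maxima that the dynamics does not visit. The case $\alpha_l=0$ is not covered, since escape from a random start then takes a time that grows with $N$. Imbalanced classes and more than two classes would require a replacement for the oddness used in Lemmas~\ref{lem:unique} and \ref{lem:signal}.

\appendix
\section{Appendix}
\subsection{Derivation of the dynamical equations}\label{app:dmft}
We prove Lemma~\ref{lem:dmft}. Put $F^{(t)}=\tanh Xw^{(t)}$. Up to time $T$, the algorithm sees $\Xi$ only through the successive products $\Xi w^{(t)}$ and $\Xi^\top F^{(t)}$. Orthonormalize the $w^{(t)}$ and the $F^{(t)}$ in the Euclidean norm, obtaining $e_0,\dots,e_T$ and $e_0',\dots,e_T'$. If a vector lies in the span of its predecessors, use any new orthogonal unit vector instead.

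Given $(w_0,\zeta,w^{(0)})$ and the products already revealed, the block of $\Xi$ between the two unexplored subspaces is standard Gaussian. Revealing $\Xi e_j$ splits off one column of this block. Complete that column to a standard Gaussian vector $g_j\in\mathbb R^{M_u}$ by adding independent Gaussian coordinates in the explored directions; the added part has Euclidean norm $O_{\mathbb P}(1)$. In the same way, revealing $\Xi^\top e_j'$ produces $g_j'\in\mathbb R^N$. We obtain, in operator norm,
\begin{equation}\label{eq:rep}
\frac\Xi{\sqrt N}=\mathsf P+\mathsf B^\top+\Pi'\tilde W\Pi+o_{\mathbb P}(1),\qquad
\mathsf P=\sum_j\frac{g_je_j^\top}{\sqrt N},\quad \mathsf B=\sum_j\frac{g_j'e_j'^\top}{\sqrt N}.
\end{equation}
Here $\Pi$ and $\Pi'$ project onto the final unexplored subspaces. The $g_j,g_j'$ are independent standard Gaussian vectors, independent of $(w_0,\zeta,w^{(0)})$. The matrix $\tilde W$ has i.i.d.\ $\mathcal N(0,1/N)$ entries and is independent of all these variables and of the revealed products.

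The law of large numbers gives the following facts, up to errors $o_{\mathbb P}(1)$ in normalized norm. The map $\mathsf B$ is an isometry on the span of the $e_j'$, and $\mathsf B^\top\mathsf B$ is the identity there. The map $\mathsf B^\top$ annihilates $w_0$, $\zeta$ and $w^{(0)}$. The rows of $(\mathsf Pw^{(s)})_s$ have a centered Gaussian empirical law with covariance $\ip{w^{(s)}}{w^{(s')}}$. Averages over rows converge uniformly over bounded values of the finitely many coefficients $e_j\cdot w^{(s)}/\sqrt N$, so the randomness of these coefficients causes no difficulty.

We show by induction that
\begin{equation}\label{eq:wrep}
w^{(t)}=\iota_tw^{(0)}+\sum_{0\le s<t}R(t,s)\big(h+\alpha(\E F_s)w_0+\mathsf BF^{(s)}\big)+o_{\mathbb P}(1).
\end{equation}
This is trivial at $t=0$. If it holds up to time $t$, it gives the inner products stated in the lemma. With eq.~\eqref{eq:rep}, it also gives
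\begin{equation}\label{eq:urep}
Xw^{(t)}=Sk_t\one+\mathsf Pw^{(t)}+\sum_{0\le s<t}R(t,s)F^{(s)}+o_{\mathbb P}(1),
\end{equation}
and hence the empirical law up to time $t$. Gaussian integration by parts in the limit of $\ip{g_j}{F^{(t)}}$ gives $\mathsf P^\top F^{(t)}=\sum_{s\le t}\Gamma(t,s)w^{(s)}+o_{\mathbb P}(1)$. Therefore
\[
X^\top F^{(t)}=\alpha(\E F_t)w_0+\mathsf BF^{(t)}+\sum_{s\le t}\Gamma(t,s)w^{(s)}+o_{\mathbb P}(1).
\]
Substituting this in eq.~\eqref{eq:EM} and using eq.~\eqref{eq:R} proves eq.~\eqref{eq:wrep} at time $t+1$.\qed

\subsection{Analysis of the SE fixed point}\label{app:unique}
We prove Lemma~\ref{lem:unique}. Writing $k=m/S$, we have
\[
\chi\Psi_m=\chi\alpha_l+\alpha\E f-k,\quad
2\chi\Psi_q=1+\alpha\E\tau-c\chi,\quad
2\chi^2\Psi_\chi=\chi^2\alpha_l+\alpha\E f^2-v .
\]
Since $\tau$ is even and decreasing in $|p|$, the average $\E\tau$ decreases in $m\ge0$. Thus $\E f$ is concave in $m\ge0$, and
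\begin{equation}\label{eq:ghs}
\E f\ge m\E\tau .
\end{equation}

\subsubsection{Reduction to one variable}
As an infimum of continuous functions, $\Phi$ is upper semicontinuous. Since $c>2$, the choice $\chi=1/2$ shows that $\Phi\to-\infty$ as $q\to\infty$. Since $M_\chi\ge\log\cosh$,
\[
\Phi(m,q)\ge\alpha\E\log\cosh P+\alpha_lm-cq/2+\sqrt{\alpha_lv},
\]
with equality at $v=0$. The square root shows that the global maximum is positive and has $q>0$. It also shows that, for fixed $q>0$, every maximizer in $m$ has $v>0$.

Where $v>0$, the function $\Psi$ is strictly convex in $\chi$. The minimizing $\chi$ is then unique, and $\Phi$ is $C^1$ with gradient $(\Psi_m,\Psi_q)$. A maximizer in $m$ is positive, because $\Phi(m,q)-\Phi(-m,q)=2\alpha_lm$ and $\Psi_m=\alpha_l$ at $m=0$.

Conversely, suppose $\Phi_m(m,q)=0$ with $m>0$, and fix the corresponding $\chi$. The function $\Psi_m(\cdot,q,\chi)$ is concave on $[0,\infty)$ and positive at zero. So $m$ is the unique maximizer of $\Psi(\cdot,q,\chi)$, which dominates $\Phi(\cdot,q)$ and agrees with it at $m$. Hence there is a unique such point $m(q)$. By the envelope theorem, $\Lambda(q)=\Phi(m(q),q)$ is differentiable, with $\Lambda'=\Psi_q$.

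A critical point of $\Lambda$ satisfies the first two equations in \eqref{eq:SE}. It also satisfies $v\ge\chi^2\alpha_l+\alpha\E f^2$, with equality if $\chi<1/2$. For any $\chi\in(0,1)$, these relations imply $\alpha\E\tau<1/S$ by eq.~\eqref{eq:ghs}. They also imply $\alpha\E\tau<\sqrt\alpha$, because $\alpha q(\E\tau)^2\le\alpha\E f^2<q$. By eq.~\eqref{eq:star}, $\chi=(1+\alpha\E\tau)/c<1/2$. Thus the critical points of $\Lambda$ correspond exactly to the fixed points.

It remains to prove the claim about $\mathcal Q$ at every fixed point. Indeed, by $\partial_\chi F_\chi=F_\chi F_\chi'$ and Gaussian integration by parts, $\mathcal Q/\chi$ is the Hessian form of $\Psi$ in the direction $(\delta m,\delta q,\delta\chi)=(a,2\beta q,d\chi)$. The claim then makes every critical point of $\Lambda$ a strict local maximum. There can be only one, since two would be separated by a local minimum.

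\subsubsection{The second variation}
Let $e(p)=f(p)-p\tau(p)$, an odd increasing function. Define
\begin{gather*}
E_0=\alpha\E e,\qquad E_1=\alpha\E Pe,\qquad n=\alpha\E P\tau,\qquad A=1/S-\alpha\E\tau,\\
B=k+\alpha\E f\tau,\qquad C=v+\alpha\E f^2\tau,\qquad U=v-\alpha\E Pf\tau=\chi^2\alpha_l+\alpha\E fe .
\end{gather*}
All of these are positive. Substituting $a=m\beta+y$ in eq.~\eqref{eq:Q} and using eq.~\eqref{eq:SE} gives
\[
-\min_d\mathcal Q=(\chi\alpha_lm+E_1)\beta^2+2(\chi\alpha_l+E_0)\beta y+Ay^2+\frac{(By-U\beta)^2}C .
\]
By eq.~\eqref{eq:ghs}, $A\ge\chi\alpha_l/m$. After discarding the square $\chi\alpha_l(m\beta+y)^2/m$, it suffices to show that $E_1\beta^2+2E_0\beta y+(By-U\beta)^2/C$ is positive definite. This is equivalent to
\begin{equation}\label{eq:det}
E_1B^2+2E_0BU>E_0^2C .
\end{equation}

Since $\chi<1/2$, we have $\tau\le1$ and $|f(p)|\le|p|$. Hence
\[
C=U+\alpha\E\big[Pf\tau+fe\tau+Pf\tau^2\big]\le2U+2\alpha\E P^2\tau .
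\]
Also $B>\alpha\E f=E_0+n$, so $B>E_0$ and $B^2>4E_0n$. Thus eq.~\eqref{eq:det} follows once we show $2E_1n\ge E_0\,\alpha\E P^2\tau$.

Put $\sigma=\tanh(mP/q)$, and recall that $\E\psi(P)=\E[\sigma\psi(P)]$ for odd $\psi$. This gives $E_0\le(m/q)E_1$. Since $e$ is increasing, we also have $E_1\ge mE_0$. Averaging the two bounds,
\[
2E_1\ge E_0(m^2+q)/m .
\]
Finally, reweight the law of $P$ by the probability density $P\sigma/m$. As functions of $|P|$, $\tau$ decreases and $P/\sigma$ increases. Chebyshev's covariance inequality therefore gives
\[
\alpha\E P^2\tau\le n\,(m^2+q)/m .
\]
The last two displays prove the required inequality.\qed

\subsection{A product bound for the memory kernel}\label{app:memory}
We prove Lemma~\ref{lem:product}. We use the existence of compound free Poisson families \cite[Lecture 13]{NS}: for bounded real random variables $D_t$, there are bounded self-adjoint operators $\pi_t$ and a state $\tr$ whose free cumulants are
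\[
\kappa_n(\pi_{t_1},\dots,\pi_{t_n})=\alpha\E[D_{t_1}\cdots D_{t_n}].
\]
These cumulants are cyclically invariant, so $\tr$ is a trace. We pass to its GNS representation, where it is faithful. Then $\|J\|_{\rm op}=\lim_n(\tr J^{2n})^{1/2n}$ for self-adjoint $J$.

Put $J_t=1-\eta c+\eta\pi_t$ and $\tilde R(t,s)=\eta\tr(J_{t-1}\cdots J_{s+1})$. In the moment-cumulant formula, sort the noncrossing partitions by the block that contains the first factor. Cumulants of order at least two vanish on constants, so
\[
\eta\tr(\pi_tJ_{t-1}\cdots J_{s+1})
=\sum_{n\ge0}\ \sum_{t=s_0>\dots>s_n>s}\alpha\E[D_{s_0}\cdots D_{s_n}]\ \tilde R(s_n,s)\prod_{i<n}\tilde R(s_i,s_{i+1}).
\]
By eq.~\eqref{eq:chain}, $\tilde R$ obeys the same recursion as $R$. Hence $R=\tilde R$, and the product bound holds with $\rho_t=\|J_t\|_{\rm op}$.

The same identity, with all operators equal to $J_t$, shows that $\sum_{j\ge1}\eta\tr(J_t^{j-1})z^j$ solves $r=zH_t(r)$. Its partial sums satisfy $r^{[n+1]}(z)\le zH_t(r^{[n]}(z))$. If $zH_t(b)\le b$, they are all at most $b$ by induction. The series then converges at $z$, so $\rho_t\le1/z$.\qed

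\subsection{Conditional Gaussian comparison}\label{app:comparison}
We prove Lemma~\ref{lem:global}. Use eq.~\eqref{eq:rep}, and condition on the revealed products, on $g_j,g_j'$ and on $(w_0,\zeta,w^{(0)})$. Let $\tilde g,\tilde g'$ be new standard Gaussian vectors. For a bounded set of pairs $(w,F)$ and a function $\psi$, both determined by the conditioning, the Slepian--Gordon inequality \cite{Gordon} gives
\begin{multline}\label{eq:slepian}
\mathbb P\Big(\sup\big\{\ip{\Pi'F}{\tilde W\Pi w}+\psi(w,F)\big\}>y\Big)\\
\le2\,\mathbb P\Big(\sup\big\{\|\Pi w\|\ip{\tilde g}{\Pi'F}+\|\Pi'F\|\ip{\tilde g'}{\Pi w}+\psi(w,F)\big\}>y\Big).
\end{multline}
Let $w'$ be the component of $w$ orthogonal to $w_0$. For upper bounds that hold w.h.p., eq.~\eqref{eq:slepian} allows us to replace $\ip F{Xw}$, up to $o_{\mathbb P}(1)$, by
\[
\ip F{\mathsf p(w)}+\ip{\mathsf b(F)}{w'},\qquad
\mathsf p(w)=\ip{w_0}w\one+\mathsf Pw+\|\Pi w\|\tilde g,\quad
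\mathsf b(F)=\mathsf BF+\|\Pi'F\|\tilde g' .
\]
The following facts hold up to $o_{\mathbb P}(1)$, uniformly on bounded sets. The rows of $(\mathsf p(w),\mathsf p(w^{(T)}))$ have a Gaussian empirical law, whose means are the overlaps with $w_0$ and whose covariance is the Gram matrix of $(w,w^{(T)})$. The vector $\mathsf b(F)$ is orthogonal to $w_0$ and $\zeta$. Finally, $\|\mathsf b(F)\|=\|F\|$ and $\ip{\mathsf b(F)}{\mathsf b(F^{(T)})}=\ip F{F^{(T)}}$.

Below, $\approx$ allows two errors. One is a deterministic bound that tends to zero as $\delta,\varepsilon_0\to0$ and $T\to\infty$. The other is uniform and $o_{\mathbb P}(1)$ for fixed $T$.

\subsubsection{Near-maximizers}
We have
\[
L(w)=\max_{F\in[-1,1]^{M_u}}\big\{\ip F{Xw}-\ip\one{I(F)}\big\}+\ip hw-\frac c2\|w\|^2,
\]
with the maximum at $F=\tanh Xw$. Only $\|w\|\le K$ matters. Let $\mathcal A(w,F)$ be this objective after the replacement above, and put $m=\ip{w_0}w$, $q=\|w\|^2$ and $\mathsf z(F)=\sqrt{\alpha_l}\zeta+\mathsf b(F)$. We complete the square in $\ip{\mathsf z(F)}{w'}$ and use $I''\ge1$. For every $\chi\in(0,1/2]$, this gives
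\begin{equation}\label{eq:aux}
\mathcal A(w,F)\le\Psi(m,q,\chi)-\tfrac14\|F-F_\chi(\mathsf p(w))\|^2-\|w'-\chi\mathsf z(F)\|^2+o_{\mathbb P}(1),
\end{equation}
uniformly in $w$, $F$ and $\chi$.

Suppose $\mathcal A(w,F)\ge\Phi_*-2\delta$. Minimizing over $\chi$ and applying Lemma~\ref{lem:unique} gives $(m,q)\approx(m_*,q_*)$. From now on, scalar quantities refer to the fixed point. Taking $\chi=\chi_*$ in eq.~\eqref{eq:aux} gives
\begin{equation}\label{eq:near}
F\approx F_\chi(\mathsf p(w)),\qquad w'\approx\chi\mathsf z(F).
\end{equation}
No error depending on $T$ has entered so far. For small $\delta$, the first relation implies $|\ip\one{\psi(F)}-\alpha\E\psi(F_\chi(P))|\le\varepsilon$ for a given Lipschitz $\psi$. Applying eq.~\eqref{eq:slepian} to the pairs that violate this bound proves (a).

If the dynamics relaxes, eqs.~\eqref{eq:slow}, \eqref{eq:wrep} and \eqref{eq:urep} show that $(w^{(T)},F^{(T)})$ also satisfies eq.~\eqref{eq:near}. Hence
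\[
\|w-w^{(T)}\|^2\approx\chi^2\|F-F^{(T)}\|^2\approx\alpha\E\big(f(P)-f(P')\big)^2,
\]
where $P,P'\sim\mathcal N(m_*,q_*)$ are jointly Gaussian with $\E(P-P')^2\approx\|w-w^{(T)}\|^2$. Expand $f$ in Hermite polynomials and use $1-\varrho^j\le j(1-\varrho)$ for $|\varrho|\le1$. This bounds the right-hand side by $\alpha\E\tau^2\cdot\E(P-P')^2$. Since $\alpha\E\tau^2<1$, we conclude that $w\approx w^{(T)}$. Applying eq.~\eqref{eq:slepian} to the pairs with $\|w-w^{(T)}\|>\varepsilon$ proves (b).

\subsubsection{The Hessian}
For $\|\Delta\|=1$,
\[
\ip{X\Delta}{D'X\Delta}=\max_\varphi\big\{2\ip\varphi{X\Delta}-\ip\one{\varphi^2/D'}\big\},
\]
and the maximizer has bounded norm. We apply eq.~\eqref{eq:slepian}, including the supremum over $D'$ in $\psi$. Write $\bar w=(w^{(T)})'$. For fixed $b\in(0,1)$ and bounded $d$, eq.~\eqref{eq:near} gives, up to the errors allowed by $\approx$,
\[
2\ip{\mathsf b(\varphi)}{\Delta'}\le b\|\varphi\|^2+\frac1b\|\Delta'-d\bar w\|^2+2d\chi\ip\varphi{F^{(T)}} .
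\]
Now maximize over $\varphi$ coordinatewise. The result involves $D'/(1-bD')$, which is Lipschitz in $D'$. The entries of $\mathsf p(\Delta)$ have bounded empirical fourth moment. By the Cauchy--Schwarz inequality, we may therefore replace $D'$ by $\operatorname{sech}^2Xw^{(T)}$ at a cost $O(\varepsilon_0)$.

Put $a=\ip{w_0}\Delta$ and $\beta=\ip{w^{(T)}}\Delta/q$. The resulting upper bound is $\approx$
\[
\frac1b\Big\{\alpha\E\big[\tau_b\,(a+\beta(P-m)+df)^2\big]+(1-\beta^2q)\,\alpha\E\tau_b+1-\frac{a^2}S-2d(\beta q-ka)+d^2v\Big\},
\]
where $\tau_b$ is evaluated at $D=1-F_\chi(P)^2$.

We use this bound in two ways. For $b=\chi$, it equals $c+\mathcal Q(a,\beta,d)/\chi$. By Lemma~\ref{lem:unique}, a suitable bounded $d$ makes this at most $c-\kappa_1(a^2+\beta^2)$, with $\kappa_1>0$. For $d=0$ and a fixed $b$ slightly larger than $\chi$, stability makes it at most $c-\kappa_2+K(a^2+\beta^2)$, with $\kappa_2>0$. The smaller of the two bounds is at most $c-\kappa_1\kappa_2/(\kappa_1+K)$ for every $(a,\beta)$. Taking $\varepsilon_0$ small and $T$ large proves (c).\qed

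\end{document}
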